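# Path-specific effects when clinicians adapt: sharp bounds for replacing a pulse oximeter

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-specific effects are used to measure how pulse oximeter error affects the care of Black patients. Such an effect exchanges the device but keeps the clinician's decision rule. We ask what happens when clinicians revise their rule for the new device, using private information absent from the record. We assume that the auditor observes true saturation, that device error is independent of private information and potential outcomes given saturation, and that clinicians maximize the expected outcome. We also assume that, at the margin of treatment, patients who are helped have stochastically lower saturation than patients who are harmed. Private information is otherwise arbitrary.

We find the sharp bounds on the effect of any new device on the mean outcome. The lower bound is explicit, and the upper bound is an optimal transport value. For Gaussian devices we solve the transport problem in closed form, and we show that a rescaled path-specific effect is accurate to second order in the change of precision. Treatment rates behave differently. Their path-specific effect can be exactly zero while the same data permit first-order effects of either sign after adaptation. Finally, under a single-crossing condition, randomizing among $K$ Gaussian precisions determines both effects at other precisions up to an error exponentially small in $K$. No finite $K$ identifies the rate in general.

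## 1 Introduction

Pulse oximeters are less reliable for dark-skinned patients [2, 3], and their errors are associated with differences in oxygen therapy [4]. Zhang, Jung, Mahajan, Shanmugam and Joshi [1] gave this problem a causal formulation through the *$V$-specific direct effect* (VDE), the effect of race that passes through oximetry. They found little effect on the rate of invasive ventilation in two ICU databases. One explanation they offer is that clinicians draw on information beyond oxygen saturation.

That explanation raises a question the VDE does not answer. A clinician who weighs a reading against other evidence will change the weights when the device improves. The VDE holds the weights fixed. It describes the day on which the device is exchanged, whereas a hospital or regulator needs to know what happens once staff have learned the new device.

The obstacle is that the other evidence is unrecorded. It may have any dimension, and it may concern both the patient's saturation and the benefit of treatment. Two bodies of private information can produce identical records under today's device and different decisions under tomorrow's. Table 1 shows how existing approaches treat this problem.

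**Table 1.** Approaches to counterfactuals about decisions.

| Approach | Private information | Rule is re-optimized | Form of the answer |
|---|---|---|---|
| Path-specific effects [1, 5–7] | Not modeled | No | Point formula |
| Marginal treatment effects [11] | Yes | No | Weighted average |
| Counterfactuals with latent information [13] | Yes | Yes | System of linear inequalities |
| This paper | Yes | Yes | Sharp bounds, closed form for Gaussian devices |

Under the two assumptions of Section 3, we make three contributions.

1. We find the sharp bounds on the effect of any new device on the mean outcome (Theorem 1). For Gaussian devices, two explicit forms of private information attain the bounds at every precision simultaneously.
2. For Gaussian devices, we show that a rescaled VDE has second-order error for outcomes (Corollary 1). For treatment rates its worst-case error is of first order, and a zero VDE can leave the sign of the effect undetermined (Theorem 2).
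3. Under single crossing, we show that experiments with noisier Gaussian devices determine the effect of a more precise one, with error exponentially small in the number of arms (Theorem 3).

## 2 Preliminaries

**Notation.** We write $z_+=\max(z,0)$ and $z_-=(-z)_+$. The standard normal distribution function is $\Phi$, and $\delta_s$ is a point mass. A function on an interval is *unimodal* if its upper level sets are intervals. The *quantile coupling* of two measures of equal mass on the line pairs their equal quantiles. It is carried by $\{x\le y\}$ when the distribution function of the first is at least that of the second.

**Path-specific effects.** In [1], $X$ is race, $Z$ contains baseline variables, $V$ contains oximetry variables and $W$ contains other mediators. With $x_1$ denoting Black and $x_0$ White patients,
$$\mathrm{VDE}=\mathbb E[Y_{x_1}]-\mathbb E[Y_{x_1,V_{x_0,W_{x_1}}}].$$
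To isolate the device, we count the true saturation $S$ as part of $W$ and let $V$ be the reading alone. We work within one stratum of $X=x_1$ and of the other covariates available to both clinician and auditor.

### 2.1 Related work

**Mediation and adaptation.** Path-specific effects [5, 6], including recent longitudinal versions [7], keep the downstream mechanisms fixed. The concern that decision rules respond to interventions goes back to Lucas [8] and reappears in performative prediction [9]. Recent work bounds the impact of an untested decision aid using trial data [18] and designs treatment policies under measurement error [19].

**Latent information.** Our identification step is the standard analysis of a monotone instrument [10, 11], with measurement noise as the source of randomization, as in [12]. The closest framework is that of Bergemann, Brooks and Morris [13]. They describe counterfactual behavior under unknown information by linear incentive constraints. Rambachan [14] uses related constraints to test for prediction mistakes. We solve the resulting problem for a change of measuring device.

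**Matching.** Our upper bound splits private information into pairs of states, an idea developed for persuasion by Kolotilin, Corrao and Wolitzky [15]. Transport restricted to $\{x\le y\}$ is studied by Nutz and Wang [16], and the rearrangement inequalities we use are classical [17].

## 3 Pulse-oximetry bias with adaptive clinicians

Center the true saturation so that $S\in[-A,A]$. Let $D\in\{0,1\}$ be the treatment. Let $Y_0,Y_1\in[0,1]$ be potential outcomes, net of the burden of treatment, with larger values preferred. The benefit is $B=Y_1-Y_0$. The clinician sees the reading $V$ and a private signal $U$ with values in any standard Borel space. The auditor sees $(S,V,D,Y)$, where $Y=Y_D$.

**Assumption 1 (Device error).** Given $S=s$, the reading $V$ is independent of $(U,Y_0,Y_1)$ and has a positive density $k^\circ(v\mid s)$ on $\mathbb R$. A new device leaves the law of $(U,S,Y_0,Y_1)$ unchanged. Its reading $V'$ satisfies the same independence and has a density $k'(v\mid s)$ with respect to some $\sigma$-finite measure, written $dv$.

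Clinicians need not understand the current device correctly. They use a *working density* $k(v\mid s)$, which we take to be specified, bounded, positive and continuous. It has monotone likelihood ratios: $k(v\mid s)/k(t\mid s)$ is nonincreasing in $s$ whenever $v<t$. Clinicians are *aware* if $k=k^\circ$.

A device is *Gaussian with precision* $\lambda=\beta^2/\sigma^2$ if it reports $\alpha+\beta S+\sigma\varepsilon$, with $\beta>0$ and $\varepsilon$ standard normal. Subtracting $\alpha$ and dividing by $\beta$ gives a standardized reading with density $k_\lambda(\cdot\mid s)$, that of $N(s,1/\lambda)$. When we write $k=k_\lambda$ or $k'=k_{\lambda'}$, readings are in these units.

What matters about a private signal is the signed measure
$$\nu_U(ds)=\mathbb E[B\,1\{S\in ds\}\mid U].$$
After reading $v$, the clinician's expected benefit has the sign of $\int k(v\mid s)\,\nu_U(ds)$.

**Assumption 2 (Decisions).** There is a threshold $\tau=\tau(U)\in[-\infty,\infty]$ with $D=1\{V<\tau\}$. If $\tau=\infty$ then $\nu_U\ge0$, and if $\tau=-\infty$ then $\nu_U\le0$. If $\tau$ is finite, then
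$$N_U(s):=\int_{[-A,s]}k(\tau\mid s')\,\nu_U(ds')\ge0\quad\text{for all }s,\qquad N_U(A)=0. \tag{1}$$

The equality in (1) says that the clinician is indifferent at the threshold. The inequality says that at this margin, with patients weighted by $|B|$, those helped have stochastically lower saturation than those harmed.

A simpler sufficient condition is available. Call $\nu$ *single crossing* if, for some $s_*$, its positive part is carried by $[-A,s_*]$ and its negative part by $[s_*,A]$. The crossing point may depend on $U$.

**Lemma 1 (Optimal thresholds).** (i) Under Assumption 2, $D$ maximizes the expected outcome when readings have density $k$. (ii) If $k=k_\lambda$ and $\nu_U$ is single crossing, a threshold satisfying Assumption 2 exists. If also $\nu_U\ne0$, the expected benefit is positive below this threshold and negative above it.

We compare two effects of a new device. For a real-valued reading, the *frozen effect* keeps the old threshold:
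$$\Psi(k')=\mathbb E[B(1\{V'<\tau\}-D)]=\iint\mathbb E[Y\mid S=s,V=v]\,k'(v\mid s)\,dv\,P(ds)-\mathbb E[Y].$$
When $k'$ describes readings for White patients, $-\Psi(k')$ is the VDE in our stratum. The *adapted effect* lets the clinician learn $k'$:
$$\Theta(k')=\mathbb E[B(D'-D)],\qquad D'=1\Big\{\int k'(V'\mid s)\,\nu_U(ds)>0\Big\}.$$

Since $D'$ is optimal, $\Psi(k')\le\Theta(k')$. Equality holds if clinicians already behave as though they had the new device, that is, if $k=k'$. In contrast, if aware clinicians receive a device that only removes a constant bias, then $\Theta=0$ while $\Psi\le0$. The VDE can then make the biased device look beneficial.

### 3.1 Identifying the margin of treatment

Write $\mathbb E_f[\,\cdot\,]=\mathbb E[\,\cdot\;1\{|\tau|<\infty\}]$. For finite $t$, let $H_d(y)$ be the distribution function of $Y_d$ given $(S,\tau)=(s,t)$. Define
$$b_+(s,t)=\int_0^1\min\{H_0(y),1-H_1(y)\}\,dy,\qquad b_-(s,t)=\int_0^1\min\{H_1(y),1-H_0(y)\}\,dy.$$
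These are the largest conditional means of $B_+$ and $B_-$ compatible with $H_0$ and $H_1$. Their difference is $b(s,t)=\mathbb E[B\mid S=s,\tau=t]$. Define two measures on finite $t$:
$$M_\pm(dt,ds)=k(t\mid s)\,b_\pm(s,t)\,P(\tau\in dt,S\in ds).$$

**Proposition 1 (Identifiability).** Under Assumptions 1 and 2, the observed law determines, and is determined by, three objects: $k^\circ$, the law of $(S,\tau,Y_1)$ on $\{\tau>-\infty\}$, and the law of $(S,\tau,Y_0)$ on $\{\tau<\infty\}$. In particular, $M_\pm$ and $J_0=\mathbb E_f[BD]$ are identified. Moreover, for a common measure $m$ and conditional distribution functions $G_\pm$,
$$M_\pm(dt,ds)=m(dt)\,G_\pm(ds\mid t),\qquad G_+(s\mid t)\ge G_-(s\mid t). \tag{2}$$

Condition (2) is a testable restriction on the working density, and hence on awareness.

### 3.2 Sharp bounds for patient outcomes

Let $\Gamma$ be the set of measures $\gamma(dt,dx,dy)$ carried by $\{x\le y\}$ whose $(t,x)$ marginal is $M_+$ and whose $(t,y)$ marginal is $M_-$. Each such measure matches helped patients at saturation $x$ with harmed patients at saturation $y$. By (2), $\Gamma$ contains the measure $\gamma^*$ that uses the quantile coupling at every $t$. Put
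$$\rho_{t,v}(s)=\frac{k'(v\mid s)}{k(t\mid s)},\qquad c_t(x,y)=\int\big(\rho_{t,v}(x)-\rho_{t,v}(y)\big)_+\,dv,$$
and define
$$\Theta^-=\mathbb E_f\int\Big(\mathbb E\big[b(S,\tau)\,k'(v\mid S)\,\big|\,\tau\big]\Big)_+dv-J_0,\qquad \Theta^+=\sup_{\gamma\in\Gamma}\int c_t(x,y)\,d\gamma-J_0 .$$
The *identified set* consists of the values of $\Theta(k')$ over all models that satisfy Assumptions 1 and 2 with the given $k$ and produce the observed law.

**Theorem 1 (Sharp bounds).** Suppose Assumptions 1 and 2 hold.

(i) For every new device $k'$, the identified set is an interval with endpoints $\Theta^-$ and $\Theta^+$. The lower endpoint is attained.

(ii) If for every $(t,v)$ either $\rho_{t,v}$ or $-\rho_{t,v}$ is unimodal, the upper endpoint is attained and
$$\Theta^+=\int m(dt)\int_0^1c_t\big(G_+^{-1}(p\mid t),\,G_-^{-1}(p\mid t)\big)\,dp-J_0 .$$
The two models that attain the endpoints do not depend on $k'$.

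(iii) If $k=k_\lambda$ and $k'=k_{\lambda'}$, part (ii) applies. For $x\le y$,
$$c_t(x,y)=\frac{\Phi(\sqrt{\lambda'}(t'-x))}{k_\lambda(t\mid x)}-\frac{\Phi(\sqrt{\lambda'}(t'-y))}{k_\lambda(t\mid y)},\qquad t'=\frac{\lambda t+(\lambda'-\lambda)(x+y)/2}{\lambda'} . \tag{3}$$
For $\lambda'\ne\lambda$, the effect is point identified if and only if, for $m$-almost every $t$, the part of $\gamma^*(\cdot\mid t)$ on $\{x<y\}$ is carried by at most one point.

At the lower endpoint, the clinician knows nothing about a responsive patient beyond what the threshold reveals. At the upper endpoint, the clinician has narrowed the possibilities to two saturations, with treatment helping at the lower and harming at the higher. The pairs are formed by rank, so the most hypoxemic helped patients are confused with the most hypoxemic harmed patients.

Equation (3) also suggests a repair of the VDE. Display the *rescaled reading* $(\lambda'/\lambda)V'$, keep the old thresholds, and call the resulting decision $\widetilde D=1\{\lambda'V'<\lambda\tau\}$. Let $\widetilde\Psi=\mathbb E[B(\widetilde D-D)]$ be its frozen effect, and set
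$$h=A\,|\lambda'-\lambda|\big/\sqrt{\lambda'} .$$

**Corollary 1 (Rescaled VDE).** Under Assumptions 1 and 2 with $k=k_\lambda$ and $k'=k_{\lambda'}$,
$$\widetilde\Psi\le\Theta^-\le\Theta^+\le\widetilde\Psi+h^2/8 .$$

The quantity $\widetilde\Psi$ is an ordinary weighted mean, $\mathbb E[Y\{\widetilde k(V\mid S)/k^\circ(V\mid S)-1\}]$, where $\widetilde k$ is the density of the rescaled reading. For aware clinicians, the weight has finite variance exactly when $\lambda'<2\lambda$.

### 3.3 Treatment rates

The second-order error in Corollary 1 reflects an envelope argument. A small change in an optimal threshold affects only patients whose expected benefit is nearly zero. Those same patients count in full toward the treatment rate, which is one of the two outcomes studied in [1].

**Theorem 2 (Treatment rates).** Let $k=k_\lambda$ and $k'=k_{\lambda'}$, and consider models satisfying Assumptions 1 and 2 with $\nu_U\ne0$ almost surely.

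(i) Every such model satisfies $|P(D'=1)-P(\widetilde D=1)|\le2\Phi(h/2)-1$.

(ii) For every $\lambda\ne\lambda'$ and $0\le r<\Phi(h)-\tfrac12$, there is an observed law with the following two properties. The frozen effect on the treatment rate is exactly zero, with or without rescaling. Every value of $P(D'=1)-P(D=1)$ in $[-r,r]$ is produced by a model with this observed law, aware clinicians and single-crossing $\nu_U$.

Both bounds equal $h/\sqrt{2\pi}+O(h^3)$, so the worst-case error is determined to first order. The range in (ii) can be large. Take saturations between 70% and 100%, and reduce the device's standard deviation from 3 to 2.8 points. Then $h\approx0.69$, and a zero VDE can be compatible with changes of 25 percentage points in either direction.

### 3.4 Learning from several precisions

Suppose a study randomizes patients among Gaussian devices of known precision, and clinicians adapt in each arm. Lower precisions can be produced by adding noise to an existing device.

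**Theorem 3 (Extrapolation in precision).** Consider models in which Assumption 1 holds, $\nu_U$ is almost surely nonzero and single crossing, and clinicians act optimally for the Gaussian device in each arm. Let $\lambda_1,\dots,\lambda_K,\lambda'$ be distinct points of a compact interval $I\subset(0,\infty)$.

(i) There are $C<\infty$ and $\kappa<1$, depending only on $A$ and $I$, with the following property. Two models with equal treatment rates at $\lambda_1,\dots,\lambda_K$ have treatment rates at $\lambda'$ that differ by at most $C\kappa^K$. The same holds for mean outcomes. In particular, infinitely many precisions in $I$ identify both quantities at every positive precision.

(ii) For every finite $K$, there are two models with the same law of $(S,V,D,Y)$ in each of the $K$ arms and different treatment rates at $\lambda'$.

The constants in (i) do not depend on the private signal, and $\lambda'$ may exceed every precision in the study.

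## 4 A worked example

Let $S$ be uniform on $\{-2,-1,1,2\}$. Treatment changes a binary outcome from 0 to 1 when $S<0$, and from 1 to 0 when $S>0$. The current device reports $S+2+\varepsilon$. Clinicians know this and treat when the reading is below 2. In standardized units, $\lambda=1$ and $\tau=0$. The new device reports $S+\varepsilon/2$, so it is unbiased with $\lambda'=4$.

The coupling $\gamma^*$ charges the pairs $(-2,1)$, $(-1,1)$ and $(-1,2)$, with masses proportional to $e^{-3/2}$, $1-e^{-3/2}$ and $e^{-3/2}$. By (3), their new thresholds are $-3/8$, $0$ and $3/8$.

**Table 2.** Effects of the new device on the mean outcome.

| Scenario | Mean benefit delivered | Effect |
|---|---|---|
| Current device | 0.4093 | |
| New device, old rule (negative of the VDE) | 0.1307 | $-0.279$ |
| New device, adapted rule, lower endpoint | 0.4886 | $+0.079$ |
| New device, adapted rule, upper endpoint | 0.4905 | $+0.081$ |

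The frozen analysis predicts substantial harm. After adaptation, every compatible form of private information gives a gain, and its size is determined to within 0.002.

## 5 Discussion

Under our assumptions, current records determine explicit limits on what a better oximeter would do for patients, however rich the clinicians' private information. They can say much less about how often patients would be treated. A small VDE on ventilation rates therefore does not by itself show that replacing the device would leave those rates unchanged.

**Limitations.** The model has one decision and one reading. It assumes that clinicians know the joint law of $(U,S,B)$, maximize the outcome under study and do not change what else they observe. Assumption 1 can fail if an unrecorded condition affects both device error and prognosis, or if the reading determines who has a blood gas drawn.

Our results concern identification. We do not give rates for estimating the endpoints, and we have not analyzed patient data. For treatment rates we give worst-case bounds rather than the identified set for each observed law. The constant $\kappa$ in Theorem 3 may be close to one, and extrapolation may amplify sampling error severely.

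**Broader impact.** The same analysis applies to other noisy scores that experts combine with their own judgment. Evaluations of such scores should distinguish the immediate effect of a replacement from its effect after users adapt.

## Appendix A: Proofs

Suppose $\tau(U)$ is finite, and consider the two measures $k(\tau\mid s)\,\mathbb E[B_\pm1\{S\in ds\}\mid U]$. By (1), they have equal mass, and the distribution function of the first is at least that of the second. Their quantile coupling $\gamma_U$ is measurable in $U$ and is carried by $\{x\le y\}$. For integrable $g$,
$$\int g(s)\,k(\tau\mid s)\,\nu_U(ds)=\int\{g(x)-g(y)\}\,\gamma_U(dx,dy). \tag{4}$$

### A.1 Proof of Lemma 1

(i) For infinite $\tau$, optimality follows from the sign of $\nu_U$. For finite $\tau$, take $g=k(v\mid\cdot)/k(\tau\mid\cdot)$ in (4). This function is nonincreasing if $v<\tau$ and nondecreasing if $v>\tau$. The expected benefit is therefore nonnegative below $\tau$ and nonpositive above it.

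(ii) If $\nu_U$ has one sign, take the corresponding infinite threshold. Otherwise, the expected benefit has the sign of
$$L(v)=\int e^{\lambda v(s-s_*)}e^{-\lambda s^2/2}\,\nu_U(ds).$$
The measure $(s-s_*)\nu_U(ds)$ is nonpositive and nonzero, so $L$ is strictly decreasing.

Let $v\to-\infty$. If the negative part of $\nu_U$ has no atom at $s_*$, its contribution tends to zero while the positive contribution stays bounded away from zero. If it has such an atom, the positive part lies strictly to the left of $s_*$. Its contribution then tends to infinity while the negative contribution stays bounded. Thus $L(v)>0$ for sufficiently negative $v$. Symmetrically, $L(v)<0$ for large $v$.

At the unique root $\tau$, the function $N_U$ starts from zero, rises, and then falls to $N_U(A)=0$. This gives (1). ∎

### A.2 Proof of Proposition 1

The density $k^\circ$ is observed. By Assumption 1, for bounded $g$ and almost every $v$,
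$$\int\mathbb E[g(S,Y)D\mid S=s,V=v]\,P(ds)=\mathbb E[g(S,Y_1)1\{\tau>v\}].$$
The right side is right-continuous in $v$, so it is identified for all $v$. This determines the law of $(S,\tau,Y_1)$ on $\{\tau>-\infty\}$. Using $1-D$ gives the law of $(S,\tau,Y_0)$ on $\{\tau<\infty\}$. Conversely, these laws and $k^\circ$ determine the law of $(S,V,Y)$ on each of $\{D=1\}$ and $\{D=0\}$. Also, $J_0=\mathbb E_f[b(S,\tau)\int_{-\infty}^\tau k^\circ(v\mid S)\,dv]$.

Since $B_+=\int_0^11\{Y_0\le y<Y_1\}\,dy$, and similarly for $B_-$, we have
$$\mathbb E[B_\pm\mid S,\tau]\le b_\pm(S,\tau). \tag{5}$$
Both inequalities are equalities under the conditional coupling
$$Y_0=H_0^{-1}(\xi),\qquad Y_1=H_1^{-1}(1-\xi),\qquad\xi\text{ uniform on }(0,1). \tag{6}$$
Hence $b_+-b_-=b$. Averaging (1) given $\tau$ shows that $\mathbb E[b(S,\tau)k(\tau\mid S)1\{S\le s\}\mid\tau]$ is nonnegative for all $s$ and zero at $s=A$. This is (2). ∎

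### A.3 Proof of Theorem 1

When $\tau$ is infinite, $\nu_U$ has one sign, so the old decision remains optimal for every device. Such patients contribute nothing to $\Theta$. By Assumption 1,
$$\Theta(k')+J_0=\mathbb E_f\int\Big(\int k'(v\mid s)\,\nu_U(ds)\Big)_+dv. \tag{7}$$
In the constructions below we start from any compatible model, leave it unchanged on $\{|\tau|=\infty\}$, and include $\tau$ in the signal.

**Lower bound.** Jensen's inequality, conditional on $\tau$, turns (7) into $\Theta\ge\Theta^-$. For attainment, replace $U$ by $\tau$ whenever $\tau$ is finite. Condition (1) survives averaging, the observed law is unchanged, and (7) gives $\Theta=\Theta^-$.

**Upper bound.** Apply (4) with $g=\rho_{\tau,v}$, move the positive part inside the integral, and integrate over $v$. This gives
$$\Theta+J_0\le\int c_t(x,y)\,\bar\gamma(dt,dx,dy),\qquad\bar\gamma=\mathbb E_f[\delta_\tau\otimes\gamma_U].$$
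The two marginals of $\bar\gamma$ are those in the definition of $M_\pm$, with $b_\pm$ replaced by $\mathbb E[B_\pm\mid S,\tau]$. By (5) they are dominated by $M_\pm$. The two deficits are the same measure, because
$$b_+-b_-=\mathbb E[B_+\mid S,\tau]-\mathbb E[B_-\mid S,\tau].$$
Add this common deficit to $\bar\gamma$ on the diagonal $x=y$, where $c_t=0$. The result belongs to $\Gamma$ and has the same integral. Hence $\Theta\le\Theta^+$.

**Every matching is realized.** Fix $\gamma\in\Gamma$. On $\{|\tau|<\infty\}$, draw $(S,\tau)$ from its identified law and draw $(Y_0,Y_1)$ by (6). Define the signal as follows.

- If $B>0$, draw $y$ from $\gamma(dy\mid t=\tau,x=S)$ and set $U=(\tau,S,y)$.
- If $B<0$, draw $x$ from $\gamma(dx\mid t=\tau,y=S)$ and set $U=(\tau,x,S)$.
- If $B=0$, set $U=(\tau,*)$, for which $\nu_U=0$.

Equality holds in (5), and $\gamma$ has marginals $M_\pm$. Therefore, for bounded $f$ and $g$,
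$$\mathbb E_f[f(U)g(S)k(\tau\mid S)B_+]=\int f(t,x,y)g(x)\,d\gamma,$$
and the same identity holds with $B_-$ and $g(y)$. Taking $g=1$ shows that $\gamma$ has a density $w$ with respect to the law of $U$. Subtracting the two identities gives, at $U=(t,x,y)$,
$$k(t\mid s)\,\nu_U(ds)=w(U)\,(\delta_x-\delta_y)(ds).$$
Since $x\le y$, condition (1) holds. By Proposition 1, the model has the required observed law. Equation (7) now reads $\Theta+J_0=\int c_t\,d\gamma$.

Finally, choose between this model and the lower-bound model by an independent coin that the clinician sees. The observed law and the assumptions are preserved, and $\Theta$ is affine in the coin's probability. All intermediate values are therefore attained. This proves (i).

**Optimality of quantile matching.** Fix $(t,v)$ and write $\rho=\rho_{t,v}$. We show that, among couplings of $G_+(\cdot\mid t)$ and $G_-(\cdot\mid t)$ carried by $\{x\le y\}$, the quantile coupling maximizes the mean of
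$$(\rho(x)-\rho(y))_+=\int_0^\infty1\{\rho(x)>a\ge\rho(y)\}\,da .$$

If $\rho$ is unimodal, the integrand is $1\{x\in E,\,y\notin E\}$ for the interval $E=\{\rho>a\}$. Let $L_2$ be the set of points lying at or below some point of $E$, and let $L_1=L_2\setminus E$. Both are initial segments of $[-A,A]$. For $x\le y$,
$$1\{x\in E,\,y\notin E\}=1\{x\in L_2\}-1\{y\in L_2\}-1\{x\in L_1,\,y\notin L_2\}.$$
The first two terms have means fixed by the marginals. The last event has probability at least $\big(G_+(L_1\mid t)-G_-(L_2\mid t)\big)_+$. The quantile coupling attains this minimum, since under it the events $\{x\in L_1\}$ and $\{y\in L_2\}$ are nested up to null sets.

If $-\rho$ is unimodal, then $E=\{\rho\le a\}$ is an interval, and the integrand is
$$1\{x\notin E,\,y\in E\}=1\{x\in E,\,y\notin E\}+1\{y\in E\}-1\{x\in E\}.$$
The same coupling is again optimal. Integrating over $a$, $v$ and $t$ shows that $\gamma^*$ attains the supremum. Neither $\gamma^*$ nor the lower-bound model involves $k'$, which proves (ii).

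**Gaussian devices.** Here
$$\log\rho_{t,v}(s)=(\lambda'v-\lambda t)s-(\lambda'-\lambda)s^2/2+\text{const},$$
so (ii) applies. Put $Z_v=\rho_{t,v}(x)-\rho_{t,v}(y)$. For $x<y$, comparing exponents gives
$$\operatorname{sign}Z_v=\operatorname{sign}(t'-v). \tag{8}$$
Integrating $Z_v$ over $v<t'$ yields (3).

Let $\mathbb E_t^*$ denote the mean under $\gamma^*(\cdot\mid t)$. The signed measure $\mathbb E[b(S,\tau)k'(v\mid S)1\{\tau\in dt\}]$ equals $m(dt)\,\mathbb E_t^*Z_v$, so
$$\Theta^+-\Theta^-=\int m(dt)\int\Big\{\mathbb E^*_t[(Z_v)_+]-(\mathbb E^*_tZ_v)_+\Big\}\,dv .$$
This vanishes exactly when, for almost every $(t,v)$, the variable $Z_v$ does not take both signs with positive probability. By (8), this means that $t'$ is almost surely constant on $\{x<y\}$ for $m$-almost every $t$. When $\lambda'\ne\lambda$, it means that $x+y$ is constant there. Both $x$ and $y$ are nondecreasing functions of the quantile level, so their sum is constant exactly when both are. This proves (iii). ∎

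### A.4 Proof of Corollary 1

The rule $\widetilde D$ is a function of $(\tau,V')$, so it is available in the lower-bound model. Hence $\widetilde\Psi\le\Theta^-$.

Put $t_0=\lambda t/\lambda'$. Since $|x+y|/2\le A$, equation (3) gives
$$|t'-t_0|\le h/\sqrt{\lambda'} . \tag{9}$$
The marginal constraints give $\widetilde\Psi+J_0=\int\big(\int_{-\infty}^{t_0}Z_v\,dv\big)\,d\gamma^*$. By (8), $\Theta^+-\widetilde\Psi$ is the $\gamma^*$-integral of the area under $|Z_v|$ between $t_0$ and $t'$.

We have $Z_{t'}=0$ and $|\partial_vk_{\lambda'}|\le\lambda'/\sqrt{2\pi e}$. That area is therefore at most
$$\frac{(t'-t_0)^2}{2}\cdot\frac{\lambda'}{\sqrt{2\pi e}}\left(\frac1{k_\lambda(t\mid x)}+\frac1{k_\lambda(t\mid y)}\right).$$
The last factor integrates to $\mathbb E_f[b_++b_-]$, which is at most 1 by (6) and $|B|\le1$. Using (9), we obtain $\Theta^+-\widetilde\Psi\le h^2/(2\sqrt{2\pi e})\le h^2/8$. ∎

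### A.5 Proof of Theorem 2

(i) If $\tau$ is infinite, then $D'=\widetilde D$. Otherwise, $\nu_U\ne0$ implies that $\gamma_U$ charges $\{x<y\}$. Let $t_0=\lambda\tau/\lambda'$. By (4), (8) and (9),
$$D'=1\ \text{ if }V'<t_0-h/\sqrt{\lambda'},\qquad D'=0\ \text{ if }V'>t_0+h/\sqrt{\lambda'} .$$
Thus $D'-\widetilde D$ can equal $1$ only on one interval of length $h/\sqrt{\lambda'}$, and can equal $-1$ only on another. Given $(U,S)$, each interval has probability at most $2\Phi(h/2)-1$.

(ii) Let $k^\circ=k_\lambda$, and fix small $\eta,\epsilon>0$ and any $w\in[0,1]$. With probability $1-\eta$, a patient has $S=0$ and $Y_0=Y_1=0$. Such a patient has $U=1$ with probability $w$, and $U=2$ otherwise.

Distribute the remaining mass $\eta$ over four saturations, in proportion to $1/k_\lambda(0\mid s)$:

| Signal | $(Y_0,Y_1)=(0,1)$ | $(Y_0,Y_1)=(1,0)$ |
|---|---|---|
| $U=1$ | $S=A-\epsilon$ | $S=A$ |
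| $U=2$ | $S=-A$ | $S=-A+\epsilon$ |

Both measures $\nu_U$ are nonzero and single crossing, and both satisfy (1) with $\tau=0$. The law of $(S,\tau,Y_0,Y_1)$ does not depend on $w$, so neither does the observed law. Since $S$ is symmetric, $P(V<0)=P(V'<0)=\frac12$. Both frozen effects on the rate are therefore zero.

Put $h_\epsilon=(\lambda'-\lambda)(A-\epsilon/2)/\sqrt{\lambda'}$. By (8), the new thresholds are $\pm h_\epsilon/\sqrt{\lambda'}$. By symmetry, the patients with $S\ne0$ are still treated at rate $\frac12$. Hence
$$P(D'=1)-P(D=1)=(1-\eta)(2w-1)\big\{\Phi(h_\epsilon)-\tfrac12\big\}.$$
As $\epsilon\to0$, $|h_\epsilon|\to h$. For sufficiently small $\eta$ and $\epsilon$, varying $w$ covers $[-r,r]$. ∎

### A.6 Proof of Theorem 3

(i) We show that each threshold is analytic in the precision, on a neighborhood that does not depend on the signal. Signals for which $\nu_U$ has one sign give the same decision at every precision. For any other signal, Lemma 1 gives a unique finite threshold $\tau(\lambda)$.

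Fix $\lambda_0\in I$, and form $N_U$ using $k_{\lambda_0}$ and $\tau(\lambda_0)$. It is nonnegative, right-continuous and not identically zero. Let $\mu$ be the probability measure on $[-A,A]$ with density proportional to $N_U$. Write
$$\lambda=\lambda_0+\zeta,\qquad\vartheta=\lambda v-\lambda_0\tau(\lambda_0).$$
The expected benefit at reading $v$ is a positive multiple of $\int e^{\vartheta s-\zeta s^2/2}\,dN_U(s)$. Integration by parts shows that it vanishes exactly when
$$R(\vartheta,\zeta):=\int(\vartheta-\zeta s)\,e^{\vartheta s-\zeta s^2/2}\,\mu(ds)=0 .$$

For complex $|\zeta|\le1/(10A^2)$ and $|\vartheta|=1/(4A)$, the exponent has modulus at most $0.3$. Therefore
$$|R(\vartheta,\zeta)-\vartheta|\le\frac{e^{0.3}-1}{4A}+\frac{e^{0.3}}{10A}<\frac1{4A}=|\vartheta| .$$
By Rouché's theorem, $R(\cdot,\zeta)$ has exactly one root $\vartheta(\zeta)$ in $|\vartheta|<1/(4A)$, and it is simple. The contour integral formula for this root shows that it is holomorphic in $\zeta$ and measurable in $U$. For real $\zeta$ it is real, by conjugation and uniqueness. So for real $\lambda>0$ in this range,
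$$\lambda\tau(\lambda)=\lambda_0\tau(\lambda_0)+\vartheta(\zeta).$$

Given $(U,S,Y_0,Y_1)$, the probability of treatment at precision $\lambda$ is thus $\Phi(z)$, where
$$z=\frac{\lambda_0\tau(\lambda_0)}{\sqrt\lambda}+\frac{\vartheta(\zeta)-\lambda S}{\sqrt\lambda}.$$
Restrict to complex $|\zeta|<r_0:=\min\{\tfrac12\min I,\ 1/(10A^2)\}$. The first term of $z$ lies within angle $\pi/12$ of the real axis. The second is bounded in terms of $A$ and $I$. Hence $|\operatorname{Im}z|\le\tan(\pi/12)|\operatorname{Re}z|+C_1$. Integrating the normal density along a vertical segment gives
$$|\Phi(z)|\le1+|\operatorname{Im}z|\exp\big\{\tfrac12\big((\operatorname{Im}z)^2-(\operatorname{Re}z)^2\big)\big\}\le C_2,$$
where $C_1$ and $C_2$ depend only on $A$ and $I$.

Taking expectations, the treatment rate $\mathbb E[\Phi(z)]$ and the mean outcome $\mathbb E[Y_0+B\Phi(z)]$ extend holomorphically to the disc of radius $r_0$ about $\lambda_0$. The constant decisions are included in these expectations. Both extensions are bounded by $1+C_2$. By the identity theorem, the extensions for different $\lambda_0$ agree on overlaps. They define bounded holomorphic functions on the convex domain $\Omega=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,I)<r_0\}$.

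Map $\Omega$ conformally onto the unit disc, sending $\lambda'$ to 0. By compactness, the image of $I$ lies in a disc of radius $\kappa<1$ about 0, uniformly over $\lambda'\in I$. The difference between the extensions for two models is bounded by $2(1+C_2)$ and vanishes at $K$ points of this smaller disc. Divide it by the Blaschke product with those zeros and apply the maximum principle. Its value at 0 is then at most $2(1+C_2)\kappa^K$ in modulus. Enlarging $I$ to contain any target precision and letting $K\to\infty$ gives the last assertion.

(ii) We adapt the classical alternating construction of measures with equal projections [20]. Let $\epsilon=A/(K+1)$ and $\theta_*\in\mathbb R$. Signals are subsets $J\subseteq\{1,\dots,K\}$. Put
$$a_J=\epsilon|J|,\qquad\theta_J=\theta_*-\epsilon\sum_{j\in J}\lambda_j .$$

Half of the population is the same in both models. For each $J$, it contains patients with signal $J$ at $S=a_J-\epsilon$ with $B=1$, and at $S=a_J+\epsilon$ with $B=-1$. Their masses are positive and proportional to $e^{-\theta_JS}$. Each $\nu_J$ is then nonzero and single crossing, with threshold given by
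$$\lambda\tau_J(\lambda)=\theta_J+\lambda a_J=\theta_*+\epsilon\sum_{j\in J}(\lambda-\lambda_j).$$

The other half has $S=0$ and $Y_0=Y_1=0$. Its signal is uniform over subsets of even size in the first model, and over subsets of odd size in the second. This only rescales each $\nu_J$ by a positive factor, so the thresholds are unaffected.

Adding or removing $j$ reverses the parity of $J$ and leaves $\tau_J(\lambda_j)$ unchanged. The two models therefore have the same law of $(S,\tau(\lambda_j),Y_0,Y_1)$, and hence the same observed law in arm $j$. At $\lambda'$, their treatment rates differ by
$$2^{-K}\sum_J(-1)^{|J|}\,\Phi\!\left(\frac{\theta_*+\epsilon\sum_{j\in J}(\lambda'-\lambda_j)}{\sqrt{\lambda'}}\right).$$
The derivative of this expression in $\theta_*$ has Fourier transform equal to a nonvanishing Gaussian times $\prod_j\big(1-e^{i\omega\epsilon(\lambda'-\lambda_j)}\big)$. The product is not identically zero, because $\lambda'\ne\lambda_j$ for every $j$. Some choice of $\theta_*$ therefore makes the two rates different. ∎
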